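# The approximation threshold of deadheading for the generalized traveling salesman path problem in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized traveling salesman path problem, a path from $s$ to $t$ must visit given vertices and traverse given edges. Every feasible path pays for the required edges, so an algorithm controls only the cost of the other edges, called the deadhead. A classical algorithm approximates the minimum deadhead within a factor of 3 in every metric. We ask whether it can be improved in the Euclidean plane, where the traveling salesman problem has an approximation scheme. We prove that it cannot: for every $\varepsilon>0$, the ratio $3-\varepsilon$ is NP-hard, even when the required edges are pairwise disjoint axis-parallel segments. If the required edges are the sides of pairwise disjoint simple polygons and the path returns to its starting point, then the threshold is exactly 2, unless P = NP. These results determine the approximability of the pen-up distance of a plotter that draws each segment from end to end.

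*Keywords:* TSP, Generalized traveling salesman path problem, Deadheading, Rural postman problem, Hardness of approximation

## 1. Introduction

The traveling salesman problem (TSP) asks for a cheapest Hamiltonian cycle in a weighted complete graph. For metric costs, the ratio $3/2$ of Christofides [6] was slightly improved by Karlin et al. [14], and ratios below $123/122$ are NP-hard [15]. For points in the Euclidean plane, Arora [1] and Mitchell [20] gave polynomial-time approximation schemes. For the metric path version, Zenklusen [26] obtained the ratio $3/2$, and Li [17] recently attained it relative to the linear programming relaxation.

Many routing tasks prescribe edges as well as vertices. This leads to the general routing problem of Orloff [21] and its special case, the rural postman problem. The ratio $3/2$ for the latter [9] was recently improved by Li et al. [18]. Sun et al. [25] introduced the generalized traveling salesman path problem (GTSPP), in which an $s$-$t$ path must visit a vertex set $V'$ and traverse an edge set $E'$. They round a linear program in which the variables of $E'$ are fixed to 1, and obtain the ratio $\frac{1+\sqrt5}{2}$.

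The fixed variables contribute the constant $c(E')$ to the objective. The rest of the cost of a path $P$ is its *deadhead* $d(P)=c(P)-c(E')$, whose minimum we denote by $d^*$. A ratio $\rho$ for the total cost gives only
$$d(P)\le \rho\, d^*+(\rho-1)\,c(E'),$$
which says little when the required edges are long. The standard example is a pen plotter [12]: the strokes are given, and only the movement with the pen up can be optimized.

A matching together with a doubled spanning tree approximates $d^*$ within a factor of 3. This construction goes back to Frederickson et al. [11], and the relevant inequalities are recorded by van Bevern et al. [4, Lemma 3.12]. With directed required edges, the problem can be solved exactly on a line [3] and on networks of fixed topology [5], and it is NP-hard on trees [10].

In the plane, we know of no earlier lower bound for the deadhead beyond the NP-hardness inherited from TSP. The bounds of Safra and Schwartz [24] for TSP with neighborhoods concern one connected tour. They do not transfer, because deadhead moves may form many separate closed polygons that are linked only by required edges.

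In this paper, we ask whether the geometry of the plane helps with the deadhead. When $E'=\emptyset$, it gives an approximation scheme. We show that in general it gives nothing. For every $\varepsilon>0$, the ratio $3-\varepsilon$ is NP-hard even for pairwise disjoint axis-parallel segments (Theorem 14). If the required edges are the sides of pairwise disjoint simple polygons and $s,t$ have the same position, the classical algorithm has ratio 2, and $2-\varepsilon$ is NP-hard (Theorem 15). The threshold 3 also holds for closed tours and for directed required edges (Corollary 16). Throughout, a required edge is entered and left only at its ends. Our hard instances have long required edges, and the bounds concern the deadhead, not the total cost.

The proof constructs colored points in a thin strip. In a yes-instance, an almost straight path collects every color. In a no-instance, almost straight paths collect few colors, and further colors cost about two units of length each, whatever detours or closed polygons are used. The key is that a sideways displacement of relative size $\sigma$ costs order $\sigma$ when made abruptly, but only order $\sigma^2$ when made gradually. This lets us force consistent choices on many nested scales while adding almost no length.

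Several ingredients have precedents. Colors are represented by cycles of required edges in [4, Lemma 4.1]. Our set system is the gadget of Lund and Yannakakis [19] and Feige [8]. Recursive substitution amplifies the hardness of collecting labels along a path in the work of Couëtoux et al. [7]. Our point set resembles a flattened Laakso graph [16], and the quadratic cost of gradual displacement is familiar from Jones [13]. Routing disjoint curves through prescribed points is in the spirit of Pach and Wenger [22].

Section 2 gives the model, the upper bounds and the problem from which we reduce. Section 3 presents the reduction and its analysis. Section 4 treats polygons and the other variants, and Section 5 concludes.

## 2. Preliminaries

We use the normal form of [25]. The set $E'$ is a matching, and $V$ is the disjoint union of $V'$, $V(E')$ and $\{s,t\}$. A feasible solution is a Hamiltonian $s$-$t$ path that contains $E'$. Vertices are placed at rational points of the plane, possibly at the same point, and the cost of an edge is its length. The only property of the norm that we use is
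$$\max\{|x|,|y|\}\le\|(x,y)\|\le |x|+|y|. \tag{1}$$
Hence all results hold for the Euclidean, Manhattan and maximum norms. We write $[k]=\{1,\dots,k\}$.

**Definition 1.** *The* threshold *of a class of instances is the infimum of all $\rho$ for which a polynomial-time algorithm always returns a feasible path $P$ with $d(P)\le\rho\, d^*$.*

Rounding distances to polynomially many bits does not affect this infimum, so we disregard the computation of square roots. We first recall the classical algorithm.

**Algorithm 1**

**Input:** A metric instance of GTSPP in normal form.

**Output:** A feasible path $P$.

1. Compute a minimum-cost perfect matching $J$ on $Q=V(E')\cup\{s,t\}$. Its edges may be parallel to required edges.
2. Compute a minimum-cost edge set $T$ such that $(V,E'\cup T)$ is connected.
3. Find an Eulerian $s$-$t$ trail in the multigraph formed by $E'$, $J$ and two copies of $T$.
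4. Mark the start, the end, the traversal of each edge of $E'$, and one visit to each vertex of $V'$. Replace each stretch between consecutive marks by a single edge.

**Lemma 2.** [4, 11] *Algorithm 1 returns a feasible path with $d(P)\le c(J)+2d^*\le 3d^*$.*

*Proof.* The multigraph is connected, and only $s$ and $t$ have odd degree, so the trail exists. Step 4 keeps every vertex exactly once, and the triangle inequality gives $d(P)\le c(J)+2c(T)$. The non-required edges of an optimal solution form disjoint paths whose set of ends is $Q$. Together with $E'$ they connect $V$. Hence $c(J)\le d^*$ and $c(T)\le d^*$. □

We reduce from Label Cover. An instance is a bipartite graph in which vertices on the same side have the same degree, with a map $\pi_e:[k]\to[k]$ for every edge $e$. A *labeling* $\lambda$ gives each vertex a label in $[k]$. It satisfies the edge $e$ with left end $v$ and right end $w$ if $\pi_e(\lambda(v))=\lambda(w)$.

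**Theorem 3.** ([2, 23]; see [8] for regularity) *For every $\xi>0$ there is a $k$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\xi$ of the edges.*

**Lemma 4.** *For every positive integer $K$ there are $k$ and $\delta\in(0,1)$ such that the following problem is NP-hard for every fixed positive integer $q_0$. We are given a multiple $q$ of $q_0$, a set $B$ of size $nq$, and subsets $B(v,a)\subseteq B$ of size $q$ for $v\in[n]$ and $a\in[k]$. We must distinguish two cases.*

- *Yes: for some labeling $\lambda:[n]\to[k]$, the sets $B(v,\lambda(v))$ partition $B$.*
- *No: for any $K$ labelings $\lambda_1,\dots,\lambda_K$, the sets $B(v,\lambda_i(v))$ together miss at least $\delta|B|$ elements.*

*Proof.* Apply Theorem 3 with $\xi=1/(2K^2)$, and let the left and right degrees be $D_1$ and $D_2$. Replace each left vertex by $D_1$ copies, each right vertex by $D_2$ copies, and each edge by all edges between the copies of its ends. The graph becomes regular of degree $D=D_1D_2$. The largest satisfiable fraction is unchanged, since one can choose a random copy of each vertex. Number the new vertices $1,\dots,n$.

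Let $B$ consist of all pairs $(e,z)$, where $e$ is an edge and $z\in\{0,1\}^k$. For a left vertex $v$ and a right vertex $w$, put
$$B(v,a)=\{(e,z): v\in e,\ z_{\pi_e(a)}=0\},\qquad B(w,a)=\{(e,z): w\in e,\ z_a=1\}.$$
These sets have size $q=D2^{k-1}$, and $|B|=nq$. A labeling that satisfies all edges gives a partition.

In the other case, take $K$ labelings. For each pair $i,j$, using $\lambda_i$ on the left and $\lambda_j$ on the right satisfies at most a fraction $\xi$ of the edges. Hence for at least half of the edges $e=vw$, the sets $\{\pi_e(\lambda_i(v))\}_i$ and $\{\lambda_j(w)\}_j$ are disjoint. For such an edge, $(e,z)$ is missed whenever $z$ equals 1 on the first set and 0 on the second. Thus $\delta=4^{-K}/2$ works. Finally, replace each element by $q_0$ copies. □

## 3. Reduction and analysis

### 3.1. A colored point set

Let $\eta\le 1/64$ be a power of $1/4$. Put $K=1/\eta$, and take $k,\delta$ from Lemma 4. For a power $\sigma$ of $1/2$, set
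$$\alpha=\frac{\eta\sigma}{16k},\qquad r=\left\lceil\frac{\ln(1/\eta)}{\alpha\delta}\right\rceil,\qquad \gamma=\frac{\eta}{2r},\qquad \theta=\frac{\sigma\gamma}{4r}.$$
Since $r=O(1/\sigma)$ as $\sigma\to0$, we can fix $\sigma$ so that the first of the following inequalities holds. The other two hold by definition.
$$k\sigma\sqrt r\le\eta,\qquad (1-\alpha\delta)^r\le\eta,\qquad (1-2\gamma)^r\ge1-\eta. \tag{2}$$
All these numbers depend only on $\eta$.

Let $q_0\ge 11k/(\eta\theta)$ be an even multiple of the integer $1/\gamma$. Take an instance of Lemma 4 and put $p=q/\alpha$. Then $p$ and $q$ are even, $\gamma p$ is an integer, and
$$p\ge\frac{11k}{\eta\theta}. \tag{3}$$

**Slots.** A *slot* is a pair $(v,i)$ with $v\in[n]$ and $i\in[p]$. For each $v$, the first $\gamma p$ and the last $\gamma p$ slots are *blank*, the middle $q$ slots are *active*, and the others are *plain*. Let $\Omega$ be the set of non-blank slots. Let $A$ be the disjoint union of $B$ and the set of plain slots, so that $|A|=|\Omega|=(1-2\gamma)np$.

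Fix an order on each set $B(v,a)$, and define $g:\Omega\times[k]\to A$ as follows. If $\omega$ is plain, then $g(\omega,a)=\omega$. If $\omega$ is the $i$-th active slot of $v$, then $g(\omega,a)$ is the $i$-th element of $B(v,a)$.

A labeling $\lambda$ gives a map $g_\lambda:\Omega\to A$ that sends $\omega=(v,i)$ to $g(\omega,\lambda(v))$. In a yes-instance, some $g_\lambda$ is a bijection. In a no-instance, the images of any $K$ such maps together miss at least $\delta nq\ge\alpha\delta|A|$ elements.

**Cells and blocks.** Put $W=(np)^r$, and call $[0,W)$ the block of level 0. For $j=1,\dots,r$, divide each block of level $j-1$ into $n$ equal half-open intervals, the *cells* of level $j$. Divide each cell into $p$ equal *blocks* of level $j$. The $i$-th block of the $v$-th cell corresponds to the slot $(v,i)$. Blocks and cells of level $j$ have lengths
$$b_j=(np)^{r-j},\qquad \ell_j=pb_j.$$
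The *active interval* of a cell is the union of its active blocks. It has length $\alpha\ell_j$ and is centered in the cell.

Each $x\in[0,W)$ determines slots $\omega_1(x),\dots,\omega_r(x)$. An integer $x$ is a *column* if none of these slots is blank. By (2), the number of columns is
$$N=|\Omega|^r=|A|^r,\qquad (1-\eta)W\le N\le W.$$

**Sites.** Let $\tau_j(x)$ be the distance from $x$ to the nearest multiple of $\ell_j$. This function is 1-Lipschitz, and it is affine on each block of level $j$ because $p$ is even. For a column $x$ we have $\tau_j(x)\ge\gamma\ell_j$.

For every column $x$ and every label vector $a\in[k]^r$, we create a *site* with
$$\text{position }\ \Big(x,\ \sigma\sum_{j=1}^r a_j\tau_j(x)\Big),\qquad \text{color }\ \big(g(\omega_1(x),a_1),\dots,g(\omega_r(x),a_r)\big)\in A^r .$$
Let $X$ be the set of sites. Its size $Nk^r$ is even and polynomial in the input size. We may assume that every element of $B$ lies in some $B(v,a)$, since otherwise the answer is no. Then all $N$ colors occur.

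Since $\tau_i\le\ell_i/2$ and the lengths $\ell_i$ at least halve from level to level,
$$0\le\sigma k\sum_{i>j}\tau_i(x)\le\eta b_j\le b_j\qquad(0\le j\le r). \tag{4}$$
In particular, all sites have heights in $[0,\eta W]$.

**Lemma 5.** *In a yes-instance, some polygonal path from $(0,0)$ to $(W,0)$ of length at most $(1+\eta)W$ passes through sites of all $N$ colors.*

*Proof.* Let $g_\lambda$ be a bijection. Let $a_j(x)=\lambda(v)$, where $\omega_j(x)=(v,i)$, and put
$$f_j(x)=\sigma a_j(x)\tau_j(x),\qquad f=\sum_{j=1}^r f_j.$$
The function $a_j$ is constant on each cell of level $j$, and $\tau_j$ vanishes at the ends of the cell. Thus $f$ is continuous and piecewise linear, with $f(0)=f(W)=0$. At a column $x$, its graph passes through a site of color $(g_\lambda(\omega_1(x)),\dots,g_\lambda(\omega_r(x)))$. Hence it meets every color.

Let $i<j$. On each cell of level $j$, the derivative $f_i'$ is constant and $f_j'$ has integral zero. Therefore the derivatives are pairwise orthogonal, and
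$$\int_0^W (f')^2=\sum_{j=1}^r\int_0^W(f_j')^2\le r\sigma^2k^2W\le\eta^2W.$$
By (1) and the Cauchy–Schwarz inequality, the graph has length at most $W+\int_0^W|f'|\le(1+\eta)W$. □

### 3.2. Analysis of the number of colors

Let $\kappa(Z)$ be the number of colors in a set $Z$ of sites. For a path or a closed polygon, $\kappa$ counts the colors of its vertices. We first show that a set of sites contains hardly more colors than its diameter. This part applies to both kinds of instances.

**Lemma 6.** *Two sites whose label vectors differ in coordinate $j$ are at distance at least $\theta\ell_j$.*

*Proof.* Since $\ell_j$ decreases with $j$, we may assume that $j$ is the first coordinate in which the vectors $a,a'$ differ. If the positions are $(x,y)$ and $(x',y')$, then
$$y-y'=\sigma\sum_i(a_i-a_i')\tau_i(x)+\sigma\sum_i a_i'\big(\tau_i(x)-\tau_i(x')\big).$$
By (3) and (4), the first term has absolute value at least $\sigma\gamma\ell_j-b_j\ge\sigma\gamma\ell_j/2$. The second has absolute value at most $r|x-x'|$. Hence $|y-y'|+r|x-x'|\ge\sigma\gamma\ell_j/2$, and (1) gives the claim. □

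Let $Z$ be a set of sites and $I$ an active interval of level $j$. Let $Z_I$ consist of the sites of $Z$ whose columns lie in $I$. We call $I$ *mixed* if $(a_1,\dots,a_j)$ is not constant on $Z_I$. Let $h_I$ be the largest difference of heights in $Z_I$. Let $m_I$ be the number of pairs (block of level $j$, value of $a_j$) that occur in $Z_I$. Since $m_I\le kq$,
$$m_Ib_j\le k\alpha\ell_j=\frac{\eta\sigma\ell_j}{16}. \tag{5}$$

**Lemma 7.** *If $I$ is mixed, then $m_Ib_j\le\eta h_I+3kb_j$.*

*Proof.* By (5), the claim holds whenever $h_I\ge\sigma\ell_j/16$.

Suppose first that $(a_1,\dots,a_{j-1})$ is not constant on $Z_I$. By Lemma 6 and (3), two sites of $Z_I$ are at distance at least $\theta\ell_{j-1}\ge\theta p\ell_j\ge2\ell_j$. Their horizontal distance is less than $\ell_j$, so $h_I\ge\ell_j$.

Now suppose that $(a_1,\dots,a_{j-1})$ is constant. The function $\sigma\sum_{i<j}a_i\tau_i$ is affine on $I$. Let $\mu$ be its slope. By (4), any two sites of $Z_I$ satisfy
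$$y-y'=\mu(x-x')+\sigma\big(a_j\tau_j(x)-a_j'\tau_j(x')\big)+e,\qquad |e|\le b_j. \tag{6}$$

If $|\mu|\le2k/\eta$, choose two sites with $a_j\ne a_j'$. On $I$ we have $|\tau_j-\ell_j/2|\le\alpha\ell_j/2$. Hence (6) and (3) give
$$h_I\ge\sigma\Big(\frac{\ell_j}{2}-k\alpha\ell_j\Big)-\frac{2k}{\eta}\,\alpha\ell_j-b_j\ge\Big(\frac12-\frac1{16}-\frac18-\frac1{16}\Big)\sigma\ell_j,$$
which suffices.

If $|\mu|>2k/\eta$, apply (6) to two sites with $a_j=a_j'$. It gives
$$h_I+b_j\ge(|\mu|-\sigma k)\,|x-x'|\ge\frac k\eta\,|x-x'|.$$
Thus the sites with a given value of $a_j$ meet at most $\eta(h_I+b_j)/(kb_j)+2$ blocks of level $j$. Summing over the $k$ values proves the claim. □

**Lemma 8.** *Let $Z$ be a nonempty set of sites with horizontal width $w$ and diameter $D$. Then*
$$\kappa(Z)\le1+w+4\eta D.$$
*In particular, a closed polygon $\Gamma$ of length $L$ whose vertices are sites satisfies $\kappa(\Gamma)-1\le(\frac12+2\eta)L$.*

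*Proof.* If $D<\theta\ell_r$, then all sites of $Z$ have the same label vector by Lemma 6. Hence $\kappa(Z)$ is at most the number of columns met, which is at most $1+w$.

Otherwise, let $j$ be the smallest index with $D\ge\theta\ell_j$. By Lemma 6, the labels $a_1,\dots,a_{j-1}$ are constant on $Z$. Thus the first $j$ coordinates of a color in $Z$ are determined by the block of level $j$ and by $a_j$. Outside the mixed intervals of level $j$, the block alone determines them. The remaining coordinates take at most $|A|^{r-j}\le b_j$ values. Since $Z$ meets at most $w/b_j+2$ blocks of level $j$,
$$\kappa(Z)\le w+2b_j+\sum_I m_Ib_j,$$
where the sum is over the mixed intervals of level $j$.

There are at most $D/\ell_j+2$ such intervals. If $D\le\ell_j$, then Lemma 7 bounds the sum by $3\eta D+9kb_j$. If $D>\ell_j$, then (5) bounds it by $3\eta D$. Finally, (3) gives $11kb_j\le\eta\theta\ell_j\le\eta D$. This proves the first claim. The second follows because a closed polygon has $w\le D\le L/2$. □

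We next consider routes that choose one label for each cell. A *strategy* of depth 0 is the unique map $\Omega^0\to A^0$. A strategy of depth $j\ge1$ is a map $G:\Omega^j\to A^j$ of the form
$$G(\omega_1,\dots,\omega_j)=\big(g_\lambda(\omega_1),\ G_{\omega_1}(\omega_2,\dots,\omega_j)\big),$$
where $\lambda$ is a labeling and each $G_{\omega_1}$ is a strategy of depth $j-1$.

**Lemma 9.** *In a no-instance, the images of any $m$ strategies of depth $j$ cover at most a fraction $m/K+(1-\alpha\delta)^j$ of $A^j$.*

*Proof.* We use induction on $j$. The claim is trivial if $j=0$ or $m\ge K$, so assume $j\ge1$ and $m<K$.

For $e\in A$, let $m_e$ count the pairs consisting of one of the strategies and a slot $\omega_1$ for which that strategy has first coordinate $e$. Since $|\Omega|=|A|$, the average of $m_e$ is $m$. Since the instance is a no-instance, $m_e=0$ for at least a fraction $\alpha\delta$ of the elements $e$.

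The covered part of $\{e\}\times A^{j-1}$ is the union of the images of $m_e$ strategies of depth $j-1$. It is empty if $m_e=0$. Otherwise its density is at most $m_e/K+(1-\alpha\delta)^{j-1}$ by induction. Averaging over $e$ proves the claim. □

**Lemma 10.** *In a no-instance, let $Z$ be a sequence of sites with strictly increasing columns. Let $Y$ be the sum of the absolute differences of consecutive heights. Then $\kappa(Z)\le3\eta W+\eta Y$.*

*Proof.* Any two active intervals are nested or disjoint. Hence the inclusion-maximal mixed intervals are disjoint, and their values $h_I$ sum to at most $Y$. Each column carries at most one site of $Z$, so $|Z_I|\le m_Ib_j$ for an interval $I$ of level $j$. There are $W/\ell_j$ active intervals of level $j$. By Lemma 7 and (3), the number of sites of $Z$ in mixed intervals is at most
$$\eta Y+\sum_{j=1}^r\frac{W}{\ell_j}\,3kb_j=\eta Y+\frac{3krW}{p}\le\eta Y+\eta W.$$

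Delete these sites. In the active interval of any cell of level $j$, all remaining sites now have the same label $a_j$. Assign this label to the cell, or an arbitrary label if no site remains there.

The $n$ cells within each block of level $j-1$ thus define a labeling, and these labelings together define a strategy $G$ of depth $r$. Labels do not affect $g$ on plain slots. Therefore a remaining site in column $x$ has color $G(\omega_1(x),\dots,\omega_r(x))$. By Lemma 9 and (2), there are at most $2\eta N\le2\eta W$ such colors. □

**Lemma 11.** *In a no-instance, let $\Gamma$ be a polygonal path of length $L$ whose vertices are sites, and let $\Delta$ be the horizontal distance between its ends. Then*
$$\kappa(\Gamma)\le\frac{L-\Delta}{2}+5\eta L+3\eta W.$$

*Proof.* Orient $\Gamma$ so that its last vertex is not to the left of its first. The rightward movement exceeds the leftward movement by $\Delta$, and their sum is at most $L$. So the leftward movement is at most $(L-\Delta)/2$.

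Call a vertex a *record* if it lies strictly to the right of all earlier vertices. Cut the vertex sequence just before each record. Every piece starts with a record, which is a rightmost vertex of the piece. A piece of width $w_i$ therefore moves left by at least $w_i$, and $\sum_i w_i\le(L-\Delta)/2$.

By Lemma 8, a piece of length $L_i$ has at most $w_i+4\eta L_i$ colors besides that of its record. By Lemma 10, the records have at most $3\eta W+\eta L$ colors. Adding these bounds proves the lemma. □

### 3.3. From colors to required edges

We now replace each color by one polygon of required edges. The construction is used again in Section 4, so we state it more generally.

Consider an even number $M$ of sites in $[1,W-1]\times[0,2W]$ whose coordinates are multiples of $\sigma$. Suppose that they use all colors of $[C]$. Let $s=(0,0)$, and let $t$ be either $(0,0)$ or $(W,0)$.

**Definition 12.** *A* covering system *consists of a polygonal $s$-$t$ path $\Gamma_0$ and closed polygons $\Gamma_1,\dots,\Gamma_m$, with $m\ge0$, such that all vertices other than $s,t$ are sites and*
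$$\kappa(\Gamma_0)+\sum_{i=1}^m\big(\kappa(\Gamma_i)-1\big)\ge C. \tag{7}$$
*Vertices may repeat, and $s,t$ have no color.*

**Lemma 13.** *In time polynomial in $M$ and $W$, one can construct a GTSPP instance with $V'=\emptyset$ and the following properties.*

1. *If an $s$-$t$ path of length $L$ passes through sites of all colors, then $d^*\le L+1$.*
2. *If $d^*\le5W$, then there is a covering system of total length at most $d^*+1$.*

*The required edges can be chosen to be the sides of pairwise disjoint simple axis-parallel polygons. They can also be chosen to be pairwise disjoint axis-parallel segments. After scaling, all coordinates are polynomially bounded integers.*

*Proof.* Put $u=\sigma/(40M^2C^2)$ and $H=10W$. Number the sites $z_1,\dots,z_M$ from left to right, breaking ties arbitrarily, and let $\chi_m$ be the color of $z_m$. Let $x_m$ be the abscissa of $z_m$ increased by $3mCu$. Then $x_{m+1}-x_m\ge3Cu$.

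For each color $i$ we define a polygon $R_i$ with $M$ vertical sides. The $m$-th of them lies on the line
$$x=x_m+(-1)^m(i-\chi_m)u.$$
The vertical sides are joined by horizontal sides as follows:

- sides $m$ and $m+1$ at height $iH$, when $m$ is odd;
- sides $m$ and $m+1$ at height $-(C+1-i)H$, when $m<M$ is even;
- sides $M$ and $1$ at height $-(C+i)H$.

All $m$-th sides lie at least $Cu$ to the left of all $(m+1)$-st sides. At each turn of the first or third kind, a larger $i$ gives a wider arch that extends further from the $x$-axis. At each turn of the second kind, a larger $i$ gives a narrower arch that extends less far. The turns of the third kind pass below all others. Hence the polygons are simple and pairwise disjoint, and they lie in the strip $0<x<W$.

Next, insert a step in the $m$-th vertical side of $R_{\chi_m}$ at the height of $z_m$. That is, move the upper part of this side right by $u/2$, add a horizontal side of length $u/2$, and adjust the adjacent top side. Distinct vertical lines were at least $u$ apart, so the polygons remain simple and disjoint. Call the two corners of a step *near*, and all other corners *far*.

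Every side becomes a required edge with two end vertices of its own. To obtain disjoint segments, shorten every side by $u/8$ at both ends. In either version, all coordinates are multiples of $u/8$.

The *nominal position* of a vertex at a near corner is the corresponding site. That of a vertex at a far corner is the corner itself, and $s,t$ keep their positions. Each vertex is within $4MCu$ of its nominal position. A feasible path has $2MC+2M+1\le5MC$ non-required edges. Thus measuring the deadhead at nominal positions changes it by at most $40M^2C^2u\le1$.

For property 1, choose one site of each color on the given path, and visit these sites in order. At each of them, start from a near corner and go once around its polygon. The nominal deadhead is at most $L$.

For property 2, take an optimal solution and identify the two vertices at each corner. The non-required edges form a multigraph in which $s,t$ have degree 1 and every corner has degree 2. It therefore consists of an $s$-$t$ path $\Gamma_0$ and cycles, possibly loops. Each edge has nominal length at most $5W+1<8W$.

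Far corners of different polygons lie at different nonzero multiples of $H$ in height, while $s$, $t$ and the sites have heights in $[0,2W]$. Consequently, a component that contains a far corner consists of far corners of one polygon. Discard these components, since they connect no two polygons. The remaining components have only sites, $s$ and $t$ as nominal vertices.

The solution is connected. Hence the remaining cycles can be ordered so that each shares a color with $\Gamma_0$ or an earlier cycle, and all colors occur. This gives (7). □

**Theorem 14.** *For every $\varepsilon>0$, it is NP-hard to approximate the minimum deadhead of GTSPP in the plane within a factor of $3-\varepsilon$. This holds even if $V'=\emptyset$ and the required edges are pairwise disjoint axis-parallel segments with polynomially bounded integer coordinates. Unless P = NP, the threshold is exactly 3.*

*Proof.* Apply Lemma 13 to $X$, with $C=N$ and $t=(W,0)$. Note that $1\le\eta W$ by (3). In a yes-instance, Lemma 5 gives $d^*\le(1+2\eta)W$.

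In a no-instance, suppose that $d^*\le5W$. Take a covering system of total length $L\le d^*+1$, and let $L_0$ be the length of $\Gamma_0$. Deleting $s$ and $t$ from $\Gamma_0$ leaves a path of length $L'$ whose ends have horizontal distance $\Delta'$. The two deleted edges have total length at least $W-\Delta'$, so $L'-\Delta'\le L_0-W$.

Apply Lemma 11 to this path and Lemma 8 to the closed polygons. By (7),
$$(1-\eta)W\le N\le\frac{L-W}{2}+5\eta L+3\eta W.$$
It follows that
$$L\ge\frac{3-8\eta}{1+10\eta}\,W\ge(3-38\eta)W.$$
Thus every no-instance has $d^*\ge(3-39\eta)W$. The ratio $(3-39\eta)/(1+2\eta)$ exceeds $3-\varepsilon$ for small $\eta$, and the reduction takes polynomial time for fixed $\eta$. Lemma 2 gives the matching upper bound. □

## 4. A tight analysis for polygons and other variants

Suppose that the required edges are the sides of polygons, and that $s$ and $t$ have the same position. Then the matching $J$ in Algorithm 1 has cost zero, so the algorithm has ratio 2. This too is best possible.

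**Theorem 15.** *Consider the instances in the plane in which $s,t$ have the same position and the required edges are the sides of pairwise disjoint simple axis-parallel polygons. For every $\varepsilon>0$, it is NP-hard to approximate their minimum deadhead within a factor of $2-\varepsilon$. Unless P = NP, their threshold is exactly 2.*

*Proof.* Put $\beta=\sqrt\eta$. Take $X$ and a copy of $X$ translated upward by $\beta W$, with disjoint sets of colors. The distance between the copies is at least $(\beta-\eta)W\ge\beta W/2$. Apply Lemma 13 with $C=2N$ and $s=t=(0,0)$.

In a yes-instance, follow the path of Lemma 5 through the lower copy, move up, return through the upper copy, and move down. This gives
$$d^*\le(2+2\eta+2\beta)W+1\le(2+5\beta)W.$$

In a no-instance with $d^*\le5W$, take a covering system of total length $L\le d^*+1\le6W$. At most $12/\beta$ of its edges join the two copies. Delete these edges and the vertices $s,t$. What remains consists of closed polygons and at most $12/\beta+1\le13/\beta$ paths, each lying in one copy.

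Apply Lemma 8 to the polygons and Lemma 11 to the paths. By (7),
$$2(1-\eta)W\le\Big(\frac12+5\eta\Big)L+\frac{13}{\beta}\cdot3\eta W\le\frac L2+30\eta W+39\beta W.$$
Hence $L\ge(4-142\beta)W$, and every no-instance has $d^*\ge(4-143\beta)W$. The ratio between the two cases tends to 2 as $\eta\to0$. □

The same construction covers the rural postman problem, where a closed tour replaces the path. It also covers the stacker crane problem, where each required edge has a prescribed direction.

**Corollary 16.** *Unless P = NP, the threshold for the deadhead in the plane remains 3 if a closed tour is sought, if the required edges have prescribed directions, or both. This holds already for pairwise disjoint axis-parallel segments.*

*Proof.* For closed tours, remove $s$ and $t$ from the instance of Theorem 14. Add three required segments that run from $(W,0)$ down to height $-(2N+1)H$, then left to $x=0$, and then up to $(0,0)$. Shorten them by $u/8$ at the two bottom corners. They are disjoint from each other and from the old segments.

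Every feasible path of the old instance extends to a tour with less than one unit of extra deadhead. Conversely, in a tour with deadhead at most $5W$, the four bottom vertices can be joined only to one another. The three new segments are therefore consecutive on the tour, and removing them leaves a feasible path of the old instance. So the gap is preserved.

For prescribed directions, orient each polygon cyclically, and orient the three new segments from $(W,0)$ to $(0,0)$. The solution of a yes-instance can follow these directions, and directions cannot lower the optimum of a no-instance.

For the upper bounds, omit $s,t$ from Algorithm 1 when a tour is sought. When the edges are directed, let $J$ be a cheapest assignment of their heads (and $s$) to their tails (and $t$), and orient the two copies of $T$ oppositely, as in [11]. The proof of Lemma 2 then applies unchanged. □

## 5. Conclusion

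We have determined how well the deadhead of GTSPP can be approximated in the plane. Unless P = NP, the threshold is 3 for pairwise disjoint axis-parallel segments, and it is 2 for a closed route along pairwise disjoint polygons. In both cases, the classical algorithm for arbitrary metrics is already optimal.

Our reduction uses segments in two directions, and it lets deadhead moves cross required edges without joining them. It therefore leaves three cases open: drawings in which all segments are parallel, drawings whose segments may be split at arbitrary points, and planar road networks whose required edges belong to the planar graph.
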